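# When Is the Ellipsoidal Certificate Sharp? An Ellipsoid–Fractal Dichotomy for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Moon certified convergence of gradient descent for rank-1 matrix factorization inside an explicit ellipsoid, and showed that the true convergence region can be larger. We ask whether a better certificate can close this gap. We answer the question for every rank-one $m\times n$ target, every factor width $r$, and every step size below the stability threshold.

If at most one of $m,n,r$ exceeds one, the convergence region is the ellipsoid, up to a null set. For every other shape, any set that agrees with the convergence region almost everywhere has a boundary of lower box dimension at least $(m+n)r-\alpha$. The exponent $\alpha<0.877$ is an explicit function of the step size. Hence no convex or semialgebraic certificate is sharp. For $r=1$ we also obtain fractal boundaries in planar slices of initializations and in the plane of layerwise step sizes. No regularization or nonlinear activation is involved.

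## 1 Introduction

Given a target $X\in\mathbb R^{m\times n}$, matrix factorization seeks to minimize

$$
\mathcal R(A,B)=\tfrac12\|BA^\top-X\|_F^2,\qquad A\in\mathbb R^{n\times r},\quad B\in\mathbb R^{m\times r}.
$$

We take $X$ of rank one, with singular value $\sigma$, and run gradient descent (GD) with step size $\eta$. The **convergence region** $\mathcal C$ consists of the initializations whose trajectories converge to a global minimizer.

Wang et al. (2022) gave sufficient conditions for convergence at large step sizes. For $m=n=1$ and $\eta\sigma<1$, Liang and Montúfar (2025) identified $\mathcal C$: up to a null set, it is an ellipsoid. They also showed that adding weight decay produces a self-similar boundary.

Moon (2026) placed this ellipsoid in a nested family of quadratic **certificates** and extended the family to $r=1$ and arbitrary $m,n$. The extension is no longer sharp, since some uncertified points enter the ellipsoid after one step.

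This suggests a question. Is the lost sharpness a defect of the quadratic ansatz, or is there no simple description of $\mathcal C$ to be found? One could try polynomials of higher degree, general convex sets, or a certificate that looks several steps ahead.

We show that all of these fail. Whenever the ellipsoid is not exact, the true boundary is fractal, and discarding a null set does not change this. The cause is the remainder in Moon's one-step identity. Its accumulated effect is a Weierstrass-type series over the angle-tripling map, and a Lyapunov exponent of the certificate gives the dimension bound. Appendix G discusses earlier work and the origins of the method.

## 2 Preliminaries

Null sets refer to Lebesgue measure. A superscript $+$ denotes the value after the steps under discussion. We put $d=(m+n)r$.

### 2.1 Reduction and normalization

After rotating the factors and multiplying them by $\sqrt\eta$, we may assume

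$$
X=z\,e_1e_1^\top,\quad z=\eta\sigma,\qquad R=BA^\top-X,\qquad A^+=A-R^\top B,\quad B^+=B-RA. \tag{1}
$$

Separate step sizes $\eta_A,\eta_B$ give the same map in the variables $(\sqrt{\eta_B}A,\sqrt{\eta_A}B)$, with $z=\sigma\sqrt{\eta_A\eta_B}$.

Write the first columns of $A$ and $B$ as $(a,\mathbf u)$ and $(b,\mathbf v)$. The outermost certificate is

$$
I=\|A\|_F^2+\|B\|_F^2-z(BA^\top)_{11}+z^2-4 .
$$

The **scalar plane** $\Sigma$, where all entries except $a,b$ vanish, is invariant. We write $w=ab-z$ and let $\Gamma$ be the ellipse $\Sigma\cap\{I=0\}$.

### 2.2 Recent results on the certificate

**Proposition 1 (Liang and Montúfar, 2025; Moon, 2026).**

(1) If $r=1$ or $m=n=1$, then

$$
I^+=(1+zR_{11}+\|R\|_F^2)\,I-z^2|\mathbf u|^2|\mathbf v|^2. \tag{2}
$$

The factor multiplying $I$ is positive for $0<z<2$.

(2) If $m=n=1$ and $0<z<1$, then $\mathcal C=\{I<0\}$ up to a null set.

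(3) Let $r=1$ and $0<z<1$. Consider a trajectory in $\{I<0\}$ that never lands on a stationary point or on the terminal segment $\{a=b,\ a^2\le2z\}\subset\Sigma$. It converges to a stationary point. Every nonzero trajectory on the terminal segment converges to a minimizer.

(4) Consider a polynomial self-map of Euclidean space whose Jacobian determinant is not identically zero. Preimages of null sets are null. So is the set of points converging to a fixed point with a multiplier of modulus greater than one.

Part (2) is Theorem 1 of Liang and Montúfar. The other parts come from Moon's Appendices B, C and E–H. For (4), the finite cover in Appendix F.2 is replaced by a countable one.

### 2.3 Uncertain initializations

Let $\mathcal D$ be the set of initializations for which the loss tends to infinity. Let $\mathcal U_\varepsilon$ be the set of points at distance less than $\varepsilon$ from both $\operatorname{int}\mathcal C$ and $\operatorname{int}\mathcal D$. At such a point, perturbations of size $\varepsilon$ produce convergence with positive probability and divergence with positive probability.

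Suppose that $\mathcal K$ differs from $\mathcal C$ by a null set. Every $\varepsilon$-ball centered in $\mathcal U_\varepsilon$ meets $\mathcal K$ and its complement, so it meets $\partial\mathcal K$. If a fixed bounded set contains a part of $\mathcal U_\varepsilon$ of volume at least $\varepsilon^{\alpha'}$ for all small $\varepsilon$, it follows that

$$
\underline{\dim}_B\,\partial\mathcal K\ge d-\alpha'. \tag{3}
$$

Here the lower box dimension of an unbounded set means the supremum over its bounded parts. The same argument applies in a plane of parameters.

## 3 The Convergence Region Beyond the Certificate

### 3.1 Shapes for which the certificate is sharp

**Theorem 1.** *Let $0<z<1$. If at most one of $m,n,r$ exceeds one, then $\mathcal C=\{I<0\}$ up to a null set.*

*Proof.* By Proposition 1(2) and transposition, we may assume $m=r=1$. The vector $\mathbf u$ stays on a fixed line, so it suffices to treat $n=2$, with coordinates $(a,b,u)$. The Jacobian determinant at the origin is $1-z^2\neq0$, so Proposition 1(4) applies.

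By (2), the set $\{I\ge0\}$ is forward invariant. A minimizer in it has $a^2+b^2\ge4$, and hence the multiplier $1-a^2-b^2\le-3$. Thus $\mathcal C\cap\{I\ge0\}$ is null.

The stationary set and the terminal segment are null. By Proposition 1(3), almost every trajectory in $\{I<0\}$ therefore converges to a stationary point. The non-minimizing stationary points are $(0,0,u)$. There the Jacobian has the diagonal block $\left(\begin{smallmatrix}1&z\\z&1-u^2\end{smallmatrix}\right)$, which has an eigenvalue greater than one. These points attract only a null set. ∎

### 3.2 All other shapes

For $0<z<2$, define

$$
\chi(z)=\operatorname{arcosh}\frac{1+\sqrt{25-4z^2}}4,\qquad \alpha(z)=\frac{\chi(z)}{\log3}.
$$

The function $\alpha$ is decreasing, with $\alpha(0^+)=0.8760\ldots$, $\alpha(1)=0.7851\ldots$ and $\alpha(2^-)=0$. We outline the argument for $m=n=2$ and $r=1$. The appendices treat every shape.

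**Step 1. Dynamics on the ellipse.** GD acts on $\Gamma$ by $\phi\mapsto-3\phi$. The certificate has Lyapunov exponent $\chi<\log3$, and the off-signal coordinates $u,v$ have exponent zero (Appendix B).

**Step 2. Many itineraries.** Almost the full entropy of tripling is carried by itineraries along which $u$ and $v$ contract slightly (Appendix C).

**Step 3. An unbounded threshold.** To leading order, the eventual sign of $I$ is decided by comparing $I/(u^2v^2)$ with a series $h(\phi)$. Analytic continuation shows that $h$ is unbounded (Appendix D).

**Step 4. Both outcomes on one curve.** A curve of bounded slope at a suitable height passes above and below $h$. It then meets open sets of convergence and of divergence (Appendices A and E).

**Step 5. Counting.** Pulling such curves back through $t$ steps gives about $3^t$ cells, each of width about $3^{-t}$ and height about $e^{-\chi t}$ (Appendix F).

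**Theorem 2.** *Let $0<z<1$, and suppose that at least two of $m,n,r$ exceed one. For every neighborhood $\mathcal N$ of $\Gamma$ and every $\alpha'>\alpha(z)$,*

$$
\operatorname{vol}(\mathcal U_\varepsilon\cap\mathcal N)\ge\varepsilon^{\alpha'}\qquad\text{for all sufficiently small }\varepsilon .
$$

*Consequently, every set $\mathcal K$ that differs from $\mathcal C$ by a null set satisfies*

$$
\underline{\dim}_B\,\partial\mathcal K\ \ge\ d-\alpha(z)\ >\ d-0.877 .
$$

Convex sets and semialgebraic sets have boundaries of box dimension at most $d-1$. This answers the question of the introduction.

**Corollary 1.** *For $0<z<1$, the following are equivalent:*

1. *$\mathcal C$ agrees almost everywhere with $\{I<0\}$.*
2. *$\mathcal C$ agrees almost everywhere with a convex or semialgebraic set.*
3. *At most one of $m,n,r$ exceeds one.*

### 3.3 Planar sections for rank-1 factors

For $r=1$ the fractal is already visible in two-dimensional sections, and it persists beyond the stability threshold. When $1<z<2$, we let $\mathcal C$ denote the initializations that eventually enter $\{I<0\}$. Their trajectories are bounded by (2).

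**Theorem 3.** *Let $r=1$, $m,n\ge2$, $z=\eta\sigma\in(0,2)\setminus\{1\}$ and $\alpha'>\alpha(z)$. In each of the following planes, the section of $\mathcal C$ has a boundary of lower box dimension at least $2-\alpha'$, even after modification on a set of zero area.*

(1) *The plane $(a,b)$, for any fixed nonzero $\mathbf u,\mathbf v$ of sufficiently small norm.*

(2) *The plane $(\eta_A,\eta_B)$, within a prescribed neighborhood of $(\eta,\eta)$, for every initialization in a nonempty open set.*

Both off-signal components are needed in (1). If one vanishes, (2) shows that the eventually certified points are exactly those inside the ellipse.

## 4 Conclusion

For rank-one targets, the ellipsoidal certificate is either exact or admits no exact convex or semialgebraic replacement. The shape $(m,n,r)$ alone decides which alternative holds.

Our dimension estimates are lower bounds, obtained near one invariant ellipse. We do not claim that they are optimal. The Hausdorff dimension of the boundary and the case of higher-rank targets are not settled here.

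## Appendix A. Open sets of convergence and divergence

Throughout the appendices, $z_0$ is the value of $z$ in Theorem 2 or 3. We carry $z$ as an extra coordinate, close to $z_0$ and fixed by GD.

**Lemma 1.** (1) *The loss tends to infinity from every point of*

$$
\mathcal T_+=\{\|R\|_2>10,\ \ \|A\|_2^2+\|B\|_2^2<\tfrac12\|R\|_2^2\}.
$$

(2) *Let $z_0<1$ and $\Delta=A^\top A-B^\top B$. For sufficiently small $\epsilon_0>0$, GD converges to a global minimizer from every point of*

$$
\mathcal T_-=\{\|R\|_F<\epsilon_0,\ \ \|\Delta\|_F<\epsilon_0\}.
$$

*Proof.* (1) Put $x=\|R\|_2$ and $y=\|A\|_2^2+\|B\|_2^2$. The update gives

$$
R^+=R-RAA^\top-BB^\top R+RX^\top R+RR^\top R .
$$

On $\mathcal T_+$ we obtain $x^+\ge x^3-zx^2-x-xy>x^3/4$ and $y^+\le(1+x)^2y<x^6/32$. Thus $\mathcal T_+$ is forward invariant and $x\to\infty$.

(2) Fix $z_1\in(z_0,1)$ and assume $z\le z_1$. Suppose that $\|R\|_F\le\epsilon_0$ and $\|\Delta\|_F\le2\epsilon_0$. The identity

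$$
\|A^\top A\|_F^2+\|B^\top B\|_F^2=\|\Delta\|_F^2+2\|BA^\top\|_F^2
$$

gives $y\le2z_1+O(\epsilon_0)$. The Hessian is bounded above by $y+x$, and the step has length $O(\epsilon_0)$. So the Hessian is at most $1+z_1$ along the step, and

$$
\mathcal R^+\le\mathcal R-\tfrac12(1-z_1)\|\nabla\mathcal R\|^2 .
$$

The first-order terms in $\Delta^+-\Delta$ cancel, leaving $\|\Delta^+-\Delta\|_F\le\|\nabla\mathcal R\|^2$. The total change in $\Delta$ is therefore at most $\epsilon_0^2/(1-z_1)\le\epsilon_0$. By induction, the assumed bounds hold forever.

A bounded GD sequence for an analytic function converges if it satisfies such a descent inequality (Absil et al., 2005). At the limit, $RA=0$ and $R^\top B=0$, so $\operatorname{rank}X=\operatorname{rank}BA^\top+\operatorname{rank}R$. Since $\|R\|_F<z$ excludes $BA^\top=0$, we get $R=0$. ∎

For $r=1$ and $z_0>1$, we instead set $\mathcal T_-=\{I<0\}$. Let $\mathcal B_\pm$ be the set of triples $(A,B,z)$ that eventually enter $\mathcal T_\pm$. These sets are open and contain their preimages. Their points belong to $\mathcal D$ and $\mathcal C$, respectively.

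On $\Sigma$ we have

$$
(a+b)^+=(1-w)(a+b),\quad (a-b)^+=(1+w)(a-b),\quad I^+=MI,\quad M:=1+zw+w^2. \tag{4}
$$

**Lemma 2.** *A path in $\Sigma$ on which $\pm I>0$ and $a+b$ takes both signs meets $\mathcal B_\pm$.*

*Proof.* On the line $a+b=0$ we have $I=(2+z)(a^2-2+z)$ and $a^+=(1-z-a^2)a$. If $I>0$, then $|a|\to\infty$ and the orbit enters $\mathcal T_+$.

Suppose $I<0$. Only $z<1$ needs proof. Choose a point of the path with $a+b=0$ that is a limit of points of the path with $a+b\ne0$. Its orbit tends to the origin, and $1-w>0$ along it. So the path contains points whose orbits come arbitrarily close to the origin with $a+b\neq0$.

Choose $c_0>0$ so small that $-1<w<-z/2$ whenever $|a+b|,|a-b|\le c_0$. There, by (4), $|a-b|$ does not increase and $a+b$ is multiplied by a factor in $(1+z/2,2)$. Our orbits therefore come arbitrarily close to the compact set $\{a=b,\ c_0\le|a+b|\le2c_0\}$. For small $c_0$, this set lies in the open set $\mathcal B_-$ by Proposition 1(3). ∎

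## Appendix B. A normal form near the ellipse

### B.1 The angle and the Lyapunov exponents

Write $z=2\cos\theta$ with $0<\theta<\pi/2$, and define

$$
\phi=2\arg\Big(\frac{a+b}{\sqrt{2+z}}+i\,\frac{a-b}{\sqrt{2-z}}\Big)\in\mathbb T:=\mathbb R/2\pi\mathbb Z .
$$

On $\Gamma$ the number in parentheses has modulus $2$, so

$$
w=2\cos\phi,\qquad a^2=2+2\cos(\phi-\theta),\qquad b^2=2+2\cos(\phi+\theta).
$$

By (4), GD acts on $\Gamma$ by $\tau\phi=-3\phi$. Functions on $\mathbb T$ are evaluated at $z=z_0$. Put

$$
f_0=\log M,\qquad f_1=\log|1-b^2|,\qquad f_2=\log|1-a^2|,\qquad S_Nf=\sum_{i<N}f\circ\tau^i .
$$

By Jensen's formula, the mean of $\log|2\cos\phi-y|$ is $\operatorname{arcosh}\frac{|y-2|+|y+2|}4$. Taking $y=-1$ shows that $f_1$ and $f_2$ have mean zero. Since $M=|2\cos\phi+e^{i\theta}|^2$, the mean of $f_0$ is

$$
2\operatorname{arcosh}\frac{\sqrt{5-2z}+\sqrt{5+2z}}4=\chi .
$$

The singularities of $f_1$ and $f_2$ form the set $Z=\{\pm\theta\pm2\pi/3\}$, with independent signs.

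### B.2 The remainder for wider factors

Up to transposition, the shapes in Theorem 2 fall into two cases. In each we use a modification $F$ of $I$ that equals $I$ on $\Sigma$.

- **Case I:** $m,n\ge2$. Let $F$ be $I$ evaluated with columns $2,\dots,r$ set to zero.
- **Case II:** $m=1$ and $n,r\ge2$. Let $F=I-\sum_{i,j\ge2}A_{ij}^2$.

Define the polynomial $E$ by

$$
F^+=(1+zR_{11}+\|R\|_F^2)F+E. \tag{5}
$$

It is even in the extra columns $2,\dots,r$. By (2), it equals $-z^2|\mathbf u|^2|\mathbf v|^2$ plus terms of degree at least two in those columns.

In Case II the first term is absent, so we compute the next one. Write the first rows as $\mathbf a=(a,a')$ and $\mathbf b=(b,b')$. Write the remaining rows of $A$ as $U=(\mathbf u,U')$, and put $\mathbf e=U\mathbf b$. Then

$$
\mathbf a^+=\mathbf a-R_{11}\mathbf b,\qquad \mathbf b^+=\mathbf b-R_{11}\mathbf a-U^\top\mathbf e,\qquad \mathbf u^+=\mathbf u-b\,\mathbf e .
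$$

Apply (2) with $m=n=1$ to $(\mathbf a,\mathbf b)$, and discard terms of degree at least four in $(\mathbf u,U',a',b')$. This leaves

$$
E\equiv(2-a^2)|\mathbf e|^2+(2w+z)\langle\mathbf e,U\mathbf a\rangle-2b\langle\mathbf u,\mathbf e\rangle-wab\,|\mathbf u|^2 .
$$

Substitute $\mathbf e=b\mathbf u+U'b'$ and $U\mathbf a=a\mathbf u+U'a'$. The quadratic terms cancel, and

$$
E\equiv(2b-za)\,\mathbf u^\top U'b'+(2w+z)\,b\,\mathbf u^\top U'a'. \tag{6}
$$

### B.3 Rescaled coordinates

Let $u=A_{21}$ and $v=B_{21}$. In Case II, $v$ is omitted from lists and read as $1$ in products. Fix a scale $\delta>0$ for the extra columns, with $\delta=0$ if $r=1$. Let $\omega$ collect the following variables:

- the parameter $z$;
- the ratios $A_{i1}/u$ and $B_{i1}/v$ for $i\ge3$;
- the ratios $A_{ij}/\delta$ and $B_{ij}/\delta$ for $i,j\ge2$;
- the coefficients $\mu_j,\nu_j$ in $(A_{1j},B_{1j})=\delta\mu_j(a,b)+\delta\nu_j(b,a)$ for $j\ge2$.

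The last coefficients are defined when $\phi\ne0,\pi$. The base point $\omega_*$ has $z=z_0$ and all other entries zero, except that $A_{22}/\delta=\nu_2=1$ in Case II. Define $\Pi,P,Q$ as follows.

| | $\Pi$ | $P$ | $Q$ |
|---|---|---|---|
| Case I | $u^2v^2$ | $(1-a^2)^2(1-b^2)^2$ | $-z^2$ |
| Case II | $\delta^2u$ | $1-b^2$ | $(2b-za)a+(2w+z)b^2$ |

Finally, put

$$
H=F/\Pi,\qquad \ell=(\log|u|,\log|v|),\qquad \xi=\delta/(uv),\qquad \mathbf s=(F,u,v,\xi).
$$

Near $\Gamma$, the coordinates $(\phi,H,\ell,\omega)$ determine $(A,B,z)$ up to the signs of $(a,b)$, $u$ and $v$. These signs are constant on connected families, and all estimates below hold for each choice.

**Lemma 3.** *Suppose that $\tau^i\phi_0\notin Z$ for $0\le i<N$ and that $\tau^N\phi_0\ne0,\pi$. For $(\phi,\omega,\mathbf s)$ near $(\phi_0,\omega_*,0)$, the $N$-step map has the form*

$$
\begin{aligned}
\phi^+&=\tau^N\phi+E_0,& H^+&=(\Lambda+E_1)H+\beta+E_2,\\
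\ell^+&=\ell+S+E_3,& \omega^+&=\omega+E_4 .
\end{aligned}
$$

*Here $\Lambda,\beta,S$ are smooth functions of $(\phi,\omega)$. The $E_i$ are smooth functions of $(\phi,\omega,\mathbf s)$ that vanish at $\mathbf s=0$. None of these functions depends on $\delta$. At $\omega_*$ we have $S=(S_Nf_1,S_Nf_2)$, and $H\mapsto\Lambda H+\beta$ is the composition, along the orbit of $\phi$, of the maps*

$$
H\longmapsto\frac{M(\phi)H+Q(\phi)}{P(\phi)} .
$$

*Proof.* The angles $0$ and $\pi$ are fixed by $\tau$, so the whole orbit segment avoids them. Substitute $\delta=\xi uv$. By the implicit function theorem, all entries of $A,B$ are smooth in $(\phi,\omega,\mathbf s)$. At $\mathbf s=0$ they give a point of $\Gamma$.

Consider one step. Up to terms divisible by $\delta^2$, the vector $\mathbf u$ is multiplied by $1-b^2-|\mathbf v|^2$. Thus $u^+/u$ is smooth and equals $1-b^2\ne0$ at $\mathbf s=0$, where the ratios $A_{i1}/u$ are preserved. The same argument applies to $\mathbf v$.

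The extra columns evolve linearly with coefficients given by $R$, and $R=we_1e_1^\top$ at $\mathbf s=0$. There, their rescaled lower entries are fixed. Their first entries are multiplied by $\left(\begin{smallmatrix}1&-w\\-w&1\end{smallmatrix}\right)$, which sends $(a,b)$ to $(a^+,b^+)$ and $(b,a)$ to $(b^+,a^+)$. Hence $\omega^+=\omega$ at $\mathbf s=0$.

By Subsection B.2, $E/\Pi$ is smooth. In Case I this uses $\delta^2/\Pi=\xi^2$. In Case II, each term omitted from (6) is divisible by $\delta^2u^2=\Pi u$ or by $\delta^4=\Pi\xi^2u$. At $(\omega_*,0)$ we get $E/\Pi=Q$ and $\Pi^+/\Pi=P$. Dividing (5) by $\Pi^+$ proves the one-step formula.

Finally, $\mathbf s^+$ is smooth and vanishes at $\mathbf s=0$, so the formulas can be composed. ∎

## Appendix C. Branches of the tripling map

A preimage $\phi\in\tau^{-N}\psi$ is **clean** if $\tau^i\phi\notin Z$ for $0\le i<N$. A **branch of length $N$** on an interval $J$ is an affine map $g:J\to\mathbb T$ with $\tau^Ng=\mathrm{id}$. It is clean if each $g(\psi)$ is a clean preimage of $\psi$.

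**Lemma 4.** *Every point has at least three clean preimages under $\tau^2$. The clean preimages of any periodic point are dense.*

*Proof.* We have $\tau Z=\{\pm3\theta\}$. Points outside this set have three clean preimages under $\tau$. Since $z_0\ne1$, we have $\theta\ne\pi/3$, so $\mp\theta$ is a clean preimage of $\pm3\theta$. Also $\pm\theta\notin\tau Z$, because $0<\theta<\pi/2$. This proves the first claim.

A periodic point $\psi$ therefore has infinitely many clean preimages. A forward orbit that starts in $Z$ and reaches $\psi$ is finite. So some clean preimage of $\psi$ lies on no forward orbit of $Z$. All of its preimages are clean, and they are dense. ∎

**Lemma 5.** *There is a closed interval $J$, on which $ab\sin\phi\cos\phi\ne0$, with the following property. For every $\kappa>0$ and all large $N$, there is a family $G$ of at least $3^Ne^{-\kappa N}$ clean branches of length $N$ on $J$. Their images are disjoint and lie in $\operatorname{int}J$, and on these images*

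$$
|S_Nf_0-\chi N|<\kappa N,\qquad -\kappa N<S_Nf_i<-1\quad(i=1,2). \tag{7}
$$

*Proof.* Choose $\phi_\circ$ outside the forward orbits of $Z$, with $ab\sin\phi\cos\phi\ne0$ there. Call $\phi\in\tau^{-N}\phi_\circ$ *safe* if

$$
\operatorname{dist}(\tau^{N-i}\phi,Z)\ge c_02^{-i}\qquad(1\le i\le N).
$$

The set $\tau^{-i}\phi_\circ$ consists of $3^i$ equally spaced points outside $Z$. For $c_0\le1$, the proportion failing the $i$th condition is at most $8\cdot2^{-i}$. For fixed $i$, it is zero when $c_0$ is small. We can thus fix $c_0$ so that at least half of the preimages are safe for every $N$.

Let $J$ be centered at $\phi_\circ$, with radius at most $c_0/2$ and with $ab\sin\phi\cos\phi\neq0$ throughout. On a lift of $J$, put $p(\phi)=\pi-(\phi-\pi)/3$. The points $p^j(\phi_\circ)$ avoid $Z$ and tend to $\pi\notin Z$. After shrinking $J$, every $p^j$ is a clean branch.

*Typical branches.* For some fixed $j_0$ and all large $N$, the middle third of $J$ contains $3^{N-j_0}$ consecutive points of $\tau^{-N}\phi_\circ$. The map $\tau^{j_0}$ sends them bijectively onto $\tau^{-(N-j_0)}\phi_\circ$. At least half satisfy the conditions with $i\le N-j_0$, and the remaining conditions remove $o(3^N)$ points. We obtain at least $c3^N$ safe branches into $\operatorname{int}J$, with $c>0$ independent of $N$.

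For such a branch $g$, the interval $\tau^{N-i}g(J)$ has length $3^{-i}|J|$ and distance at least $c_02^{-i-1}$ from $Z$. The derivatives of $f_0,f_1,f_2$ on it are $O(2^i)$. Hence their Birkhoff sums have uniformly bounded oscillation on $g(J)$.

The images $g(J)$ have total length at least $c|J|$, and Lebesgue measure is ergodic for $\tau$. By the ergodic theorem, at least half of these branches satisfy, uniformly,

$$
S_Nf_0=\chi N+o(N),\qquad S_Nf_1=o(N),\qquad S_Nf_2=o(N).
$$

*Damping.* By Lemma 4, $\pi$ has a clean preimage in $\operatorname{int}J$. Let $q$ be the corresponding local inverse. For large $j$, the branch $q\circ p^j$ is clean, maps into $\operatorname{int}J$, and has length $j+O(1)$. Its Birkhoff sums are $jf_i(\pi)+O(1)$, where

$$
f_1(\pi)=f_2(\pi)=\log|1-z_0|<0 .
$$

Take $j=\lfloor\kappa'N\rfloor$, with $\kappa'>0$ small relative to $\kappa$. Composing this branch with the typical branches of complementary length gives $G$. ∎

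From now on, fix $0<\kappa<\min\{\chi/40,\ (\log3-\chi)/7\}$, a large $N$, and the family $G$. By (7), its multipliers at $\omega_*$ satisfy

$$
e^{(\chi-\kappa)N}<|\Lambda|<e^{(\chi+5\kappa)N}. \tag{8}
$$

## Appendix D. The threshold function is unbounded

Fix $g_0\in G$ and let $\phi_1$ be its fixed point. Let $\Omega$ be the dense set of clean preimages of the periodic point $\phi_1$. For $\phi\notin Z$, we have $\phi\in\Omega$ if and only if $\tau\phi\in\Omega$. On $\Omega$ define

$$
h(\phi)=-\sum_{t\ge0}\frac{Q}{M}(\tau^t\phi)\prod_{i<t}\frac PM(\tau^i\phi). \tag{9}
$$

The series converges by (8), and

$$
P(\phi)\,h(\tau\phi)=M(\phi)\,h(\phi)+Q(\phi). \tag{10}
$$

**Lemma 6.** *The function $h$ is unbounded on $\Omega\cap\operatorname{int}J$.*

*Proof.* There is a fixed point $\psi\notin Z$ with $|P(\psi)|>M(\psi)$. If $z_0<1$, take $\psi=-\pi/2$. There $M=1$, while $|P|=(3-z_0^2)^2$ in Case I and $|P|=1+2\sin\theta$ in Case II. If $z_0>1$, only Case I occurs and we take $\psi=0$, where $P=(1+z_0)^4>5+2z_0=M$.

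Suppose that $h$ is bounded on $\Omega\cap\operatorname{int}J$. Since $\psi$ has a clean preimage in $\operatorname{int}J$, equation (10) shows that $h$ is bounded on $\Omega$ near $\psi$.

*Continuation.* Lift to $\mathbb R$ and put $p(\phi)=\psi-(\phi-\psi)/3$. Near $\psi$, equation (10) reads

$$
h=\Big(\frac MP\,h+\frac QP\Big)\circ p. \tag{11}
$$

On a small complex disc around $\psi$, we have $\sup|M/P|<1$. Iterating (11) and using boundedness expresses $h$ as the restriction of a uniformly convergent series of holomorphic functions. Call its sum $\tilde h$.

Equation (11) extends $\tilde h$ to a meromorphic function on $\mathbb C$. Its poles are real, since the zeros of $P$ are real.

We have $\tilde h(\phi)=h(\phi)$ for every $\phi\in\Omega$ whose $p$-orbit avoids $Z$. The excluded points form a locally finite subset of $\mathbb R$, because $\psi\notin Z$. As $\Omega$ is dense, $\tilde h$ is $2\pi$-periodic. It therefore satisfies (10) identically.

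*Absence of poles.* There are finitely many poles on $\mathbb T$. By (10), each clean preimage of a pole is a pole. By Lemma 4, the number of poles is at least three times itself, so it is zero.

*Growth.* Put $\mathfrak m(y)=1+\max_{|\operatorname{Im}\phi|=y}|\tilde h(\phi)|$. When $|\operatorname{Im}\phi|=y\ge1$, we have $|M|,|Q|\le Ce^{2y}$ and $|P|\ge e^y/C$. Enlarging $C$, equation (10) gives $\mathfrak m(3y)\le Ce^y\mathfrak m(y)$. Hence

$$
\mathfrak m(3^t)\le C^te^{3^t/2}\,\mathfrak m(1).
$$

The $j$th Fourier coefficient of $\tilde h$ has modulus at most $e^{-|j|y}\mathfrak m(y)$. Taking $y=3^t\to\infty$ shows that $\tilde h$ is a constant $h_0$, necessarily real.

Thus $(P-M)h_0=Q$. In Case I this is impossible, because $P-M$ is nonconstant and $Q$ is a nonzero constant. In Case II, the coefficient of $e^{2i\phi}$ gives $-h_0=2e^{i\theta}$, which is not real. ∎

## Appendix E. Curves that meet both basins

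### E.1 The graph transform

We use supremum norms and their operator norms. Choose $D>1$ larger than both

$$
|\beta|\qquad\text{and}\qquad 2\|\partial_\omega\Lambda\|+\|\partial_\omega\beta\|+\|\partial_\omega S\|
$$

on $g(J)\times\{\omega_*\}$, for all $g\in G$. Put

$$
\zeta=\operatorname{arsinh}(H/D),\qquad Y=(\zeta,\ell,D\omega),\qquad \lambda=e^{(\chi+6\kappa)N},
$$

$$
s=\max\{D|\Pi|\cosh\zeta,\ |u|,\ |v|,\ |\xi|\},\qquad \mathcal V_\rho=\{Y:\ s\le\rho,\ |\omega-\omega_*|\le\rho\}.
$$

The set $\mathcal V_\rho$ is convex, because $\log s$ is convex in $Y$. A **curve** is a map $\gamma:\phi\mapsto Y$ on $J$, together with a choice of signs. We identify it with its graph. All constants below are independent of $\delta$.

**Lemma 7.** *For every sufficiently large $L$ there is $\rho_L>0$ such that the following holds. Let $\gamma,\gamma'$ be $L$-Lipschitz curves in $\mathcal V_{\rho_L}$ with the same signs, and let $g\in G$.*

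(1) *$N$ steps of GD map a subarc of $\gamma$ onto an $L$-Lipschitz curve $g_*\gamma$. They expand angle differences by factors in $[3^N-1,3^N+1]$. The subarc lies over an $O(\max s)$-neighborhood of $g(J)$, and different $g$ give disjoint subarcs.*

(2) $\|g_*\gamma-g_*\gamma'\|_\infty\le\lambda\|\gamma-\gamma'\|_\infty$.

(3) *On the subarc, $|u^+/u|$ and $|v^+/v|$ lie in $[e^{-\kappa N},\frac12]$, and $|\omega^+-\omega|\le Cs$. At points with $|\zeta|\ge1$,*

$$
|\zeta^+|\ge|\zeta|,\qquad \operatorname{sgn}\zeta^+=\operatorname{sgn}(\Lambda\zeta),\qquad e^{\chi N/2}\le F^+/F\le C .
$$

*Proof.* Since $F=D\Pi\sinh\zeta$, the vector $\mathbf s$ and its first derivatives in $Y$ are $O(s)$. So the errors in Lemma 3 are $O(s)$ in $C^1$.

For small $\rho_L$, and $\phi$ in a fixed small neighborhood of $g(J)$, we have

$$
\sinh\zeta^+=\tilde\Lambda\sinh\zeta+\tilde\beta/D,\qquad |\tilde\Lambda|\ge4,\quad|\tilde\beta|\le D,
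$$

where $\tilde\Lambda=\Lambda+E_1$ and $\tilde\beta=\beta+E_2$. If $|\zeta|\ge1$, it follows that $H^+/(\tilde\Lambda H)\in[3/4,5/4]$. Moreover $\tilde\Lambda\,\Pi^+/\Pi$ is close to $e^{S_Nf_0}$. Together with (7), this proves (3).

In all cases $\cosh\zeta\le2\cosh\zeta^+$, so

$$
|d\zeta^+|\le2|\tilde\Lambda||d\zeta|+2|d\tilde\Lambda|+|d\tilde\beta|.
$$

By (8) and the choice of $D$, for large $N$,

$$
\|\partial_YY^+\|\le\lambda-1,\qquad\|\partial_\phi Y^+\|\le C,\qquad\|\phi^+-\tau^N\phi\|_{C^1}=O(s).
$$

Along $\gamma$, the map $\phi\mapsto\phi^+$ differs from $\tau^N$ by $O(L\rho_L)$ in Lipschitz norm. This gives the subarcs and the expansion bounds. The image has Lipschitz constant at most $(C+\lambda L)/(3^N-1)$. That is at most $L$ for large $L$, since $\lambda<3^N/2$.

For (2), take points of $\gamma$ and $\gamma'$ with the same image angle. Their initial angles differ by $O(\rho_L)\|\gamma-\gamma'\|_\infty$. Their images therefore differ by at most

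$$
\big(\lambda-1+(C+\lambda L)\,O(\rho_L)\big)\|\gamma-\gamma'\|_\infty .
$$

Taking $\rho_L$ small completes the proof. ∎

On curves with bounded $\zeta$, the same argument defines $g_*\gamma$ for any fixed clean branch into $\operatorname{int}J$. In that case $\rho$ must be smaller, and the image may have a larger Lipschitz constant.

### E.2 Both outcomes on one curve

Fix $L$ as in Lemma 7 and put $\hat h=\operatorname{arsinh}(h/D)$. By Lemma 6, there are $\phi_\pm\in\Omega\cap\operatorname{int}J$ with

$$
\hat h(\phi_-)-\hat h(\phi_+)\ge L|J|+3 .
$$

Let $\zeta_*=|\hat h(\phi_-)|+2$. Let $\mathcal G_\rho$ be the class of $L$-Lipschitz curves on which

$$
|\zeta|\le\zeta_*+L|J|,\qquad |u|,\ |v|,\ |\omega-\omega_*|\le\rho,\qquad\delta\le|uv|^3 .
$$

For $\rho<1$, these curves satisfy, in both cases,

$$
s\le C\max\{|u|,|v|\},\qquad|\xi|\le|\Pi|^{1/4}. \tag{12}
$$

**Lemma 8.** *For sufficiently small $\rho$, every curve in $\mathcal G_\rho$ with*

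$$
\hat h(\phi_-)-2\le\zeta(\phi_-)\le\hat h(\phi_-)-1 \tag{13}
$$

*meets both $\mathcal B_-$ and $\mathcal B_+$.*

*Proof.* Here $o(1)$ refers to $\rho\to0$, uniformly over the curves.

**Separating the signs.** The Lipschitz bound gives $\zeta(\phi_+)\ge\hat h(\phi_+)+1$. Thus $\pm(H(\phi_\pm)-h(\phi_\pm))\ge D$.

Let $q_\pm$ be a clean local inverse taking $\phi_1$ to $\phi_\pm$. For large $j$, the branch $g_\pm=q_\pm\circ g_0^j$ is clean, and its image shrinks to $\phi_\pm$. At $\omega_*$, its affine map is $H\mapsto\Lambda(H-h_j(\phi))$, where $h_j$ is the corresponding partial sum of (9).

By (8), the terms of these sums have a geometric bound independent of $j$. Hence $h_j\to h(\phi_\pm)$ and $|\Lambda|\to\infty$, uniformly on $g_\pm(J)$. Fix $j$ so large that $\pm(H-h_j)>D/2$ and $|\Lambda|>4$ there.

For small $\rho$, the curves $(g_\pm)_*\gamma$ then satisfy $|\zeta|\ge1$. They are $L'$-Lipschitz for some $L'\ge L$ independent of $\rho$. Since $M>0$, the sign of $F$ on them is the sign of $\pm\Pi$ on $\gamma$. As $\Pi$ has constant sign on $\gamma$, one image has $F>0$ and the other has $F<0$.

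**Amplifying the certificate.** Take either image and a small $\iota>0$ independent of $\rho$. Apply $(g_0)_*$ repeatedly until $\max|F|\ge\iota$. We check that Lemma 7 remains applicable.

By (12), initially $|\xi||F|^{-1/10}=o(1)$. Each application multiplies $|\xi|$ by at most $e^{2\kappa N}$ and $|F|$ by at least $e^{\chi N/2}$. Since $\kappa<\chi/40$, the quantity $|\xi||F|^{-1/10}$ does not increase.

Also $D|\Pi|\cosh\zeta\le2|F|$, and $u,v$ decrease geometrically. The sum of $s$ along each orbit is therefore $O(\iota)+o(1)$. The total change in $\omega$ has the same bound. For small $\iota$ and then small $\rho$, induction keeps all the curves in $\mathcal V_{\rho_{L'}}$.

The process stops because $|F|$ grows geometrically. On the final curve, $|\zeta|\ge1$, so $\log|F|$ has a Lipschitz constant depending only on $L'$. Hence $\iota/C\le|F|\le C\iota$ there, with the sign of $F$ unchanged.

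**Passing to the scalar plane.** Suppose that the lemma fails along a sequence $\rho\to0$. Passing to a subsequence, the same set $\mathcal B_\pm$ is always missed. Consider the final curves with $\pm F>0$.

On these curves, all matrix entries other than $a,b$ tend to zero, and $z\to z_0$. By Arzelà–Ascoli, a subsequence converges to a path in $\Sigma$. This path is a graph over $J$ with $0<\pm I\le C\iota$.

Fix $t$ with $3^t|J|>5\pi$. If $\iota$ was chosen small enough, the lifted angle varies by more than $4\pi$ on the $t$th image of the path. So $a+b$ takes both signs on that image, while $I$ keeps its sign by (4). By Lemma 2, the limiting path meets $\mathcal B_\pm$. Since $\mathcal B_\pm$ is open and contains its preimages, this is a contradiction. ∎

## Appendix F. Proofs of Theorems 2 and 3

### F.1 Counting cells

Fix $\rho$ so small that Lemmas 7 and 8 apply to $\mathcal G_\rho$.

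**Proposition 2.** *There are $\rho_0,c>0$ with the following property. Let $k\ge1$, and let $\gamma_y$, $|y|\le\zeta_*$, be curves with common signs. Assume that they are $L$-Lipschitz in each of $\phi$ and $y$, and that*

$$
\zeta\equiv y,\qquad|u|,\ |v|,\ |\omega-\omega_*|\le\rho_0,\qquad\delta\le e^{-6\kappa Nk}|uv|^3 .
$$

*Then there are disjoint sets $W_{\mathbf g}\subset J\times[-\zeta_*,\zeta_*]$, indexed by $\mathbf g\in G^k$, each of area at least $c\lambda^{-k}(3^N+1)^{-k}$. Each is a union of horizontal intervals of length at most $|J|(3^N-1)^{-k}$. Over each such interval, the corresponding curve meets both $\mathcal B_-$ and $\mathcal B_+$.*

*Proof.* Call a continuous family in $\mathcal G_\rho$, indexed by a compact interval, a *sweep* if one end curve lies in $\{\zeta\le-\zeta_*\}$ and the other in $\{\zeta\ge\zeta_*\}$. The given family is a sweep.

Apply the first letter of $\mathbf g$. By Lemma 7(3), the end curves still lie on opposite sides. Orient the parameter so that the negative end comes first. Take the last parameter with $\max\zeta\le-\zeta_*$ and the first later parameter with $\min\zeta\ge\zeta_*$. Between them, $|\zeta|\le\zeta_*+L|J|$. Repeat this for each letter.

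The other conditions defining $\mathcal G_\rho$ persist. The coordinates $u,v$ at least halve each time, so (12) bounds the total change in $\omega$ by $C\rho_0$. The lower bounds in Lemma 7(3) preserve $\delta\le|uv|^3$ for $k$ applications.

We obtain a sweep that is $L\lambda^k$-Lipschitz in $y$. Its values $\zeta(\phi_-)$ cover the unit interval in (13). So (13) holds on a closed set of parameters of measure at least $1/(L\lambda^k)$.

For each such $y$, take the interval of initial angles that produces the final curve. Its length lies between $|J|(3^N+1)^{-k}$ and $|J|(3^N-1)^{-k}$. By Lemma 8, the arc over it meets both basins. Let $W_{\mathbf g}$ be the union of these intervals. Lemma 7(1) gives disjointness, and Fubini's theorem gives the area. ∎

For large $N$, Lemma 5 now gives

$$
\operatorname{area}\bigcup_{\mathbf g}W_{\mathbf g}\ge c\,e^{-(\chi+8\kappa)Nk}, \tag{14}
$$

and the horizontal intervals have length at most $|J|e^{-(\log3-\kappa)Nk}$.

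### F.2 Proof of Theorem 2

If $r\ge2$, take $\delta=(\rho_0/2)^6e^{-6\kappa Nk}$. Apply Proposition 2 to the families on which $u,v,\omega$ are constant, with

$$
u,v\in[\rho_0/2,\rho_0],\qquad|\omega-\omega_*|\le\rho_0,\qquad z=z_0 .
$$

For small $\rho_0$ they lie in $\mathcal N$, and their curves have uniformly bounded Euclidean speed.

With $z$ and the signs fixed, the map $(\phi,y,u,v,\omega)\mapsto(A,B)$ is injective. Its Jacobian is comparable to $|\Pi|\,\delta^{(m+n)(r-1)}$, where the second factor is omitted if $r=1$. This is at least $c\,e^{-6(d+2)\kappa Nk}$.

Given $\varepsilon$, take the least $k$ with $Ce^{-(\log3-\kappa)Nk}<\varepsilon$, where $C$ is $|J|$ times the speed bound. Every arc supplied by Proposition 2 then lies in $\mathcal U_\varepsilon$. Integrating (14) over $u,v,\omega$ yields

$$
\operatorname{vol}(\mathcal U_\varepsilon\cap\mathcal N)\ge c\,\varepsilon^{(\chi+(6d+20)\kappa)/(\log3-\kappa)} .
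$$

For small $\kappa$, the exponent is less than $\alpha'$. This proves the volume bound. The dimension bound follows from (3) on letting $\alpha'\downarrow\alpha(z_0)$. ∎

### F.3 Proof of Theorem 3

The vectors $\mathbf u,\mathbf v$ stay on fixed lines, so we may assume $m=n=2$. Then $\delta=0$ and $\omega=z$.

(1) Fix $u,v$ with $0<|u|,|v|\le\rho_0$. The same family of constant curves satisfies Proposition 2 for every $k$. The map $(\phi,y)\mapsto(a,b)$ is a smooth embedding independent of $k$. By (14), the uncertain set in this plane has area at least $c\,\varepsilon^{(\chi+8\kappa)/(\log3-\kappa)}$. Choose $\kappa$ small and apply (3) in dimension two.

(2) Fix an unnormalized initialization $(a_0,b_0,u_0,v_0)$. By Subsection 2.1, varying $(\eta_A,\eta_B)$ traces the surface

$$
u=x_1a,\quad v=x_2b,\quad z=x_3ab,\qquad (x_1,x_2,x_3)=\Big(\frac{u_0}{a_0},\frac{v_0}{b_0},\frac{\sigma}{a_0b_0}\Big).
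$$

Here $(a,b)=(\sqrt{\eta_B}\,a_0,\sqrt{\eta_A}\,b_0)$ are smooth coordinates on the step-size plane. Choose $\sqrt\eta\,(a_0,b_0)$ close to a point of $\Gamma$ with angle $\phi_1$. Since $ab\cos\phi\ne0$ there, $x_3$ is close to a finite number different from $1$.

When $x_1=x_2=0$ and $I=0$, the last equation becomes $(1-x_3)z=2x_3\cos\phi$. The implicit function theorem therefore solves the surface equations together with $I=Du^2v^2\sinh y$. The solution is smooth in $(\phi,y,x_1,x_2,x_3)$ for $\phi$ near $\phi_1$, bounded $y$, and small $x_1,x_2$.

As $x_1,x_2\to0$ through nonzero values, the derivatives of $Y$ in $(\phi,y)$ have a limiting bound depending only on $D,\phi_1,z_0$. Choose $L$ above this bound, and then choose $\zeta_*$ and $\rho_0$ as before.

Take an interval $J_0$ around $\phi_1$ on which $|z-z_0|\le\rho_0$, shrinking the set of initializations as needed. We may also arrange that the corresponding step sizes lie in the prescribed neighborhood. Extend each curve from $J_0$ to $J$ by constants, and apply Proposition 2.

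Fix $j$ with $g_0^j(J)\subset\operatorname{int}J_0$, and retain only words that begin with $j$ copies of $g_0$. For small $x_1,x_2$, Lemma 7(1) places their sets $W_{\mathbf g}$ over $J_0$, hence on the actual surface. This restriction changes only the constant in (14), so the proof ends as in (1). All conditions imposed on the initialization hold on a nonempty open set. ∎

## Appendix G. Relation to prior work

**Certificates and large steps.** The identity (2) and the failure of sharpness are due to Moon (2026). Moon also observed numerically that the basin matches the certified region on a slice with $uv=0$. Theorem 1 is a short consequence of that paper and of Liang and Montúfar (2025). The new results are Theorems 2 and 3 and the resulting classification. Hofmann (2026) and MacDonald and Vidal (2026) study post-critical dynamics and dynamics near flat minima, which are separate questions from the geometry of $\mathcal C$.

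**Fractal convergence regions.** The closest results are those of Liang and Montúfar (2025), who found the threefold folding and the entropy bound $\log3$ in the scalar problem. Without regularization, the fractal structure of their convergence region is confined to a null set. With regularization, they proved self-similarity and numerically estimated a dimension of $1.249$. Their matrix results concern orthogonal initializations, on which the dynamics decouple. Theorem 2 proves a dimension bound in the full parameter space, without regularization, that survives the removal of any null set.

Sohl-Dickstein (2024) observed fractal boundaries in planes of layerwise step sizes and reported dimension $1.17$ for a linear network with random data. Liu (2024) investigated related boundaries numerically for constructed losses. Theorem 3(2) proves the phenomenon in the layerwise coordinates for the model (1).

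**Invariant graphs.** Measuring a basin boundary through uncertain initializations follows McDonald et al. (1985). Dimension formulas of the form $2-\chi/\log3$, and the alternative between smooth and fractal invariant graphs, are classical for uniformly hyperbolic skew products (Kaplan et al., 1984; Bedford, 1989). The use of finitely many branches to capture almost all the entropy follows the idea of Katok (1980), and the graph transform is standard.

Those dimension results do not apply directly here. Our transverse multipliers vanish at some angles, the off-signal exponents are zero, and the threshold function is unbounded. Appendices B–E handle these features and connect the two sides of the threshold to actual convergence and divergence.
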